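# A SHORT PROOF OF CONVERGENCE FOR GUARDED FRANK–WOLFE METHODS WITH PSEUDO-CONVEX COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Higgins and Polak proved that, for a continuously differentiable pseudo-convex function on a Hilbert space and a compact convex constraint set, any feasible method that does at least as well as an exact Frank–Wolfe step at every iteration converges to the solution set. We derive this theorem from a single first-order expansion at an accumulation point. The cost is evaluated at two auxiliary points, chosen so that the solution of the linear subproblem cancels from their sum. No limit of gradients or of subproblem solutions is taken, and Fréchet differentiability suffices in place of continuous differentiability.

## KEY WORDS

Frank–Wolfe method, Pseudo-convex functions, Guard step, Global convergence.

## 1. INTRODUCTION

Consider the problem

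$$\mathbf{P}:\quad \min_{x\in C} f(x), \tag{1.1}$$

where $C$ is a nonempty compact convex subset of a real Hilbert space $\mathbf H$ and $f:\mathbf H\to\mathbb R$ is pseudo-convex. In [1], Frank and Wolfe introduced the method which, at an iterate $x_i$, minimizes $\langle\nabla f(x_i),\cdot\rangle$ over $C$ and moves toward the resulting *contact point* $t_i$. In [2], von Hohenbalken gave a finite method for polytopes. In [3], Higgins and Polak extended the latter to all compact convex sets by adding a *guard step*, which requires the next iterate to be at least as good as every point of $[x_i,t_i]$. Their main result, [3, Theorem 3.4], states that if $\nabla f$ is continuous, then the distance from the iterates of any such method to the solution set tends to zero.

The earlier proofs of results of this kind that we know follow two lines.

The first takes limits of contact points. In [3] the algorithm map is shown to be closed, an argument of Zangwill [4] then shows that accumulation points are stationary, and a further argument gives convergence of the distances. The language of closed maps can be removed, and the resulting folklore proof is the shortest earlier one known to us. One extracts a subsequence along which both $x_i$ and $t_i$ converge. One passes to the limit in the inequality defining $t_i$, using continuity of $\nabla f$, and again in the guard inequality. One then lets the step length tend to zero and adds the two conclusions.

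The second line estimates the decrease in cost by comparing gradients at nearby points. Bertsekas [5, Section 2.2] does this with the mean value theorem and gradient related directions, and Yagishita [6] gives a mean value argument for composite problems. For convex $f$, Xu [7, Theorem 3.2] combines uniform continuity of the gradient with a lemma on numerical recursions.

The proof in this paper needs neither device. Given $y\in C$, we consider the two points

$$p=x_i+\lambda(t_i-x_i),\qquad q=x_i+\lambda(y-t_i). \tag{1.2}$$

Neither has cost below the limiting cost: $p$ because of the guard step, and $q$ because of pseudo-convexity. Since $p+q$ does not involve $t_i$, one expansion of $f(p)+f(q)$ finishes the proof. Compared with the folklore proof, which is also short, this removes the extraction of a limiting contact point and the passage to the limit in both defining inequalities. It also removes the hypothesis that $\nabla f$ is continuous.

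The use of monotonicity of the cost at an accumulation point is standard [4]. The observation behind $q$, that the gradient direction of a generalized convex function is controlled by its level sets, is also known. Borde and Crouzeix [8] use it to prove continuity of the normalized gradient, which gives another way around the continuity hypothesis in finite dimensions. We have not seen the cancellation in (1.2) used to prove convergence.

Section 3 contains the theorem and its complete proof. Section 4 applies it to the implementable algorithm of [3] and, for completeness, recovers finite termination on polytopes.

## 2. PRELIMINARIES

We write $co\,B$ for the convex hull of $B$, $ri$ for relative interior, and $[x,y]\triangleq co\{x,y\}$. Recall that $f$ is Fréchet differentiable at $x$ if

$$f(z)=f(x)+\langle\nabla f(x),z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x. \tag{2.1}$$

In that case $f$ is continuous at $x$.

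**Definition 2.1** ([3, Definition 2.8], after [9]): A function $f:\mathbf H\to\mathbb R$ is *pseudo-convex* if it is Fréchet differentiable everywhere and, for all $x,z\in\mathbf H$,

$$\langle\nabla f(x),z-x\rangle\ge0\quad\Longrightarrow\quad f(z)\ge f(x). \tag{2.2}$$

■

Such a function need not be continuously differentiable. For example, $f(s)=4s+s^2\sin(1/s)$, with $f(0)=0$, has $f'\ge1$ on $\mathbb R$ and so satisfies (2.2), but $f'$ is discontinuous at $0$.

We denote the solution set of **P** by $\Theta$. It is nonempty and compact, and we put $d_\Theta(x)\triangleq\min_{\xi\in\Theta}\|x-\xi\|$.

## 3. ALGORITHM MODEL

For $x\in C$, let

$$T(x)\triangleq\arg\min_{\xi\in C}\langle\nabla f(x),\xi-x\rangle,\qquad \theta(x)\triangleq\min_{\xi\in C}\langle\nabla f(x),\xi-x\rangle\le 0 .$$

The following is Algorithm 3.1 of [3], with its algorithm map written out.

**Algorithm 3.1**

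*Data:* $x_0\in C$. Perform the following steps for $i=0,1,2,\dots$

*Step 1:* Stop if $\theta(x_i)=0$.

*Step 2:* Choose $t_i\in T(x_i)$ and $x_{i+1}\in C$ with $f(x_{i+1})\le\min_{\zeta\in[x_i,t_i]}f(\zeta)$. ■

If the algorithm stops at $x_i$, then $x_i\in\Theta$ by (2.2). Otherwise Step 2 gives, for every $i$,

$$\langle\nabla f(x_i),y-t_i\rangle\ge0\qquad\text{for all } y\in C, \tag{3.1}$$

$$f(x_{i+1})\le f\big(x_i+\lambda(t_i-x_i)\big)\qquad\text{for all }\lambda\in[0,1]. \tag{3.2}$$

**Theorem 3.1:** Let $C$ be a nonempty compact convex subset of a real Hilbert space $\mathbf H$, and let $f:\mathbf H\to\mathbb R$ be pseudo-convex. If Algorithm 3.1 generates an infinite sequence $\{x_i\}$, then all its accumulation points lie in $\Theta$, and

$$\lim_{i\to\infty}d_\Theta(x_i)=0 .$$

**Proof:** Let $\hat x$ be an accumulation point. By (3.2) with $\lambda=0$, the values $f(x_i)$ are nonincreasing, so $f(x_i)\ge f(\hat x)$ for all $i$.

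Fix $y\in C$. For each $\lambda\in(0,1]$, choose $i$ with $\|x_i-\hat x\|\le\lambda^2$, and set

$$p\triangleq x_i+\lambda(t_i-x_i),\qquad q\triangleq x_i+\lambda(y-t_i).$$

By (3.2), $f(p)\ge f(x_{i+1})\ge f(\hat x)$. By (3.1) and (2.2), $f(q)\ge f(x_i)\ge f(\hat x)$. Both points lie within $(1+\operatorname{diam}C)\lambda$ of $\hat x$, and

$$p+q-2\hat x=\lambda(y-\hat x)+(2-\lambda)(x_i-\hat x)=\lambda(y-\hat x)+O(\lambda^2).$$

Hence (2.1) at $\hat x$ gives, as $\lambda\downarrow0$,

$$0\le f(p)+f(q)-2f(\hat x)=\lambda\langle\nabla f(\hat x),y-\hat x\rangle+o(\lambda). \tag{3.3}$$

Thus $\langle\nabla f(\hat x),y-\hat x\rangle\ge0$, and $f(y)\ge f(\hat x)$ by (2.2). As $y\in C$ was arbitrary, $\hat x\in\Theta$.

Finally, since $C$ is compact, $\limsup_i d_\Theta(x_i)$ is the value of the continuous function $d_\Theta$ at some accumulation point, and so it is $0$. ■

Theorem 3.1 contains [3, Theorem 3.4]. Since (3.3) gives $\theta(\hat x)=0$, the proof also yields [3, Proposition 3.3]. The conclusion cannot be improved to convergence of $\{x_i\}$ itself: Bolte, Combettes and Pauwels [10] give counterexamples with exact line search and a smooth convex cost in the plane.

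**Remark 3.1:** To show that an accumulation point in $C$ is optimal, the proof uses only (3.1), (3.2), pseudo-convexity and the boundedness of $C$. The inner product serves only to pair a derivative with a vector. The argument therefore holds unchanged in any real normed space.

**Remark 3.2:** The point $q$ may lie outside $C$. This is harmless here, because $f$ is pseudo-convex on $\mathbf H$, as it is in [3]. An open superset of $C$ would suffice, since $q\to\hat x$.

If $f$ is instead only assumed to be continuously differentiable, one line of the proof changes. By the mean value theorem and (3.1), for some $z\in[x_i,q]$,

$$f(q)-f(x_i)\ge-\lambda\,(\operatorname{diam}C)\,\|\nabla f(z)-\nabla f(x_i)\|=o(\lambda).$$

Then (3.3) holds with $o(\lambda)$ on the left, and we recover the classical conclusion $\theta(\hat x)=0$ with no convexity assumption on $f$.

## 4. ACTUAL ALGORITHM

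Let $E\subset C$ contain the extreme points of $C$. The implementable method of [3] keeps each iterate in a simplex with vertices in $E$.

**Algorithm 4.1**

*Data:* $x_0\in E$ and $B_0=\{x_0\}$. Perform the following steps for $i=0,1,2,\dots$

*Step 1:* Stop if $\theta(x_i)=0$.

*Step 2:* Choose $t_i\in T(x_i)\cap E$.

*Step 3:* Choose an affinely independent set $B_{i+1}\subset B_i\cup\{t_i\}$ and a point $x_{i+1}\in ri\,co\,B_{i+1}$ such that

$$f(x_{i+1})=\min_{\zeta\in co\,B_{i+1}}f(\zeta)\le\min_{\zeta\in[x_i,t_i]}f(\zeta).$$

■

These choices are always possible. By the Krein–Milman theorem, the nonempty compact convex set $T(x_i)$ has an extreme point. Since $T(x_i)$ is a face of $C$, this point belongs to $E$.

For Step 3, let $x_{i+1}$ minimize $f$ on $co(B_i\cup\{t_i\})$, which contains $[x_i,t_i]$. Let $B_{i+1}$ be a minimal subset of $B_i\cup\{t_i\}$ whose convex hull contains $x_{i+1}$. Minimality makes all the weights of $x_{i+1}$ positive. It also gives affine independence, by Carathéodory's argument: adding a suitable multiple of an affine dependence to the weights would keep them nonnegative and make one of them zero.

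**Corollary 4.1:** Let $C$ and $f$ be as in Theorem 3.1. Algorithm 4.1 either stops at a point of $\Theta$ or generates an infinite sequence with $d_\Theta(x_i)\to0$. If $E$ is finite, so that $C$ is a polytope, it stops.

**Proof:** Every run of Algorithm 4.1 is a run of Algorithm 3.1, which gives the first assertion.

The second follows by the counting argument of [3, Theorem 4.1]. When $\theta(x_i)<0$, the derivative of $f$ at $x_i$ in the direction $t_i-x_i$ is negative, so $f(x_{i+1})<f(x_i)$. But $f(x_i)=\min_{co\,B_i}f$ with $B_i\subset E$, so for finite $E$ only finitely many values are possible. ■

## 5. CONCLUSION

The convergence theorem of Higgins and Polak follows from the single relation (3.3). The guard step bounds the cost from below in the direction $t_i-x_i$, pseudo-convexity does so in the direction $y-t_i$, and the contact point disappears when the two are added. Besides compactness of $C$ and the defining implication of pseudo-convexity, the proof requires only the definition of the Fréchet derivative.
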